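# Spatial Smoothing, Chaos and a Fractal Nugget Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a $d$-variate nonlinear spatio-temporal autoregression whose Gaussian noise has no nugget effect, we determine the variance of spatially smoothed local linear estimators under infill asymptotics. The autoregression function is bounded and smooth, and satisfies folding and negative moment conditions. These cover unimodal maps with a nondegenerate mode and at most exponentially decaying slope. A positive Lyapunov exponent makes the dynamics create a nugget effect of their own. Suppose that the moment Lyapunov function then has a positive root $\kappa$ in the range of the moment condition, as it always does for these unimodal maps. Averaging over sufficiently many close locations lowers the variance from order $1/(Th^d)$ to order $1/(Th^{d-\kappa})$, where $T$ is the length of the series, $h$ is the bandwidth and $0<\kappa<d$. For $\kappa<2$ this gives asymptotic normality at the rate $T^{-2/(4+d-\kappa)}$. When $d=1$, every exponent between $2/5$ and $1/2$ occurs. If the Lyapunov exponent is not positive, the same averaging gains no power of $h$.

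*Keywords:* Correlation dimension; Fixed-domain asymptotics; Kernel smoothing; Lyapunov exponent; Nonlinear time series; Two-point motion; Variance reduction

## 1 Introduction

This paper asks how much can be gained by spatial smoothing in a nonlinear autoregression, and which feature of the model decides the answer. We use the two-step method of Zhang *et al.* (2003) and Lu, Tjøstheim and Yao (2008). An estimate is computed from the time series at each location, and the estimates are then averaged over a small neighbourhood.

For nonparametric regression, Lu *et al.* (2008) distinguished two cases. If the regressors at two merging locations retain a continuous joint density, the variance can fall from order $1/(Th^d)$ to order $1/T$. If those regressors coalesce, its order is unchanged. Both conditions concern the regressor. In an autoregression the regressor is produced by the model, so one has to find out which of them holds.

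We show that for spatially continuous noise the answer depends on the Lyapunov exponent $\lambda$ of the series at a single location. When $\lambda<0$ the regressors coalesce. When $\lambda>0$ they stay apart, however close the locations and however smooth the noise. Under a moment condition, their limiting distance is below $r$ with probability asymptotic to a multiple of $r^\kappa$, where $\kappa\in(0,d)$ is the positive root of a moment Lyapunov function. Neither of the two cases above then applies, and smoothing replaces the dimension $d$ by $d-\kappa$. We obtain the order of the variance for arbitrary nonnegative spatial weights, its limiting constant, and a central limit theorem. Spatial stationarity is not needed. The standing assumptions are Gaussian noise and a bounded smooth map that folds the state space and is not too flat.

The mechanism is known in physics. Pikovsky (1992), Kuramoto and Nakao (1997) and Nakao (1998) found, by numerical and approximate arguments, power laws and spatial discontinuities in chaotic units driven by nearly common noise. Baxendale and Stroock (1988) gave a rigorous theory for two trajectories of a stochastic flow of diffeomorphisms. We borrow their idea of building supermartingales from eigenfunctions of the linearised motion. The closest result for non-invertible maps is that of Goverse, Homburg and Lamb (2025). They proved two-sided power bounds for circle maps without critical points, with identical noise and $\kappa<1/2$, and left critical points and higher dimensions as open directions. Theorem 2 below allows both. It is also uniform over pairs of locations with different maps and different noise, which is what estimation requires. The root $\kappa$ plays the role of the tail index in Kesten (1973) and Goldie (1991).

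In statistics, kernel rates governed by joint densities near the diagonal go back to Castellana and Leadbetter (1986); see also Blanke and Bosq (2000), and Johannes and Subba Rao (2007) for panels. Those papers impose conditions on the joint laws. Here the joint law is derived from the dynamics.

## 2 Models and estimation methods

### 2.1 Spatio-temporal autoregression

At locations $s$ in a bounded set $\mathcal S\subset\mathbb R^2$, consider the $\mathbb R^d$-valued series
$$Y_t(s)=m\{s,X_t(s)\}+\varepsilon_t(s),\qquad X_t(s)=Y_{t-1}(s). \tag{2.1}$$
For $d=1$ this is the autoregressive example in section 3.2 of Lu *et al.* (2008). Fix an interior point $s_0$ and write $F=m(s_0,\cdot)$. The following conditions are needed only for locations near $s_0$.

**A1** The $\varepsilon_t(\cdot)$ are i.i.d. centred Gaussian fields, each independent of the past, and $\Sigma=\mathrm{Var}\{\varepsilon_t(s_0)\}$ is nonsingular. For some $H\in(0,1]$ and $c,C>0$,
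$$E|\varepsilon_t(s')-\varepsilon_t(s)|^2\le C|s-s'|^{2H},\qquad \mathrm{Var}\{\varepsilon_t(s')\mid\varepsilon_t(s)\}\ge c|s-s'|^{2H}I_d .$$

**A2** The function $m$ and its partial derivatives in $(s,x)$ up to order three are bounded and continuous, with $|m|\le M$.

Thus the noise has no nugget effect. Condition A1 includes fields with analytic sample paths, for which $H=1$. The data are a solution of (2.1) that is stationary in time. One exists at any finite set of locations, because $m$ is bounded and continuous.

For $0\le\rho\le2M$ and a unit vector $v$, put
$$G_s(x,\rho,v)=\int_0^1D_xm(s,x+\tau\rho v)v\,d\tau .$$
For $\rho>0$ this equals $\{m(s,x+\rho v)-m(s,x)\}/\rho$. A zero of a map is called *regular* if the Jacobian there is nonsingular.

**A3** (i) Every $G_{s_0}(\cdot,\rho,v)$ has a regular zero.

(ii) There is $p_0>0$ such that, for each $p<p_0$, $E|G_s\{u+\varepsilon_t(s),\rho,v\}|^{-p}$ is bounded over $s,\rho,v$ and $|u|\le M$.

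(iii) If $d\ge2$, then for some $\gamma>0$, $E|\det D_xG_{s_0}\{u+\varepsilon_t(s_0),0,v\}|^{-\gamma}$ is bounded over $v$ and $|u|\le M$.

Part (i) says that $F$ folds in every direction, and it forces $p_0\le d$. Parts (ii) and (iii) limit how flat the map can be. Section 3.3 verifies A3 in examples.

### 2.2 Lyapunov exponents

Let $J_n=DF\{X_n(s_0)\}\cdots DF\{X_1(s_0)\}$ and define
$$\lambda=\lim_{n\to\infty}\frac1n\log\|J_n\|,\qquad \Lambda(p)=\lim_{n\to\infty}\frac1n\log E|J_nv|^{-p}\quad(p<p_0).$$
Lemma 1 shows that the limits exist, that $\Lambda$ does not depend on the unit vector $v$, and that it is strictly convex. Put
$$\kappa=\sup\{p\in[0,p_0):\Lambda(p)\le0\}.$$
Then $\kappa>0$ if and only if $\lambda>0$. When $0<\kappa<p_0$, it is the unique positive root of $\Lambda$. The inequality $\kappa<p_0$ is automatic if $p_0=d$. Both $\lambda$ and $\Lambda$ depend only on $F$ and $\Sigma$.

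### 2.3 Two estimators

We observe (2.1) for $0\le t\le T$ at distinct locations $s_1,\dots,s_N$, and estimate $m(s_0,x)$ for a fixed $x$. Let $\widehat m(s_n,x)$ be the local linear estimator from location $s_n$, with kernel $K_h=h^{-d}K(\cdot/h)$. The smoothed estimator is
$$\widetilde m(s_0,x)=\sum_{n=1}^Na_n\widehat m(s_n,x),$$
where the nonrandom weights $a_n\ge0$ sum to one and vanish unless $|s_n-s_0|\le b$. Nadaraya–Watson weights are a special case. Write $f_0$ for the density of $X_t(s_0)$, and
$$w_t=\sum_na_nK_h\{X_t(s_n)-x\},\qquad \nu_T=Ew_t^2 .$$

## 3 Variance reduction

Locations, weights and bandwidths may change with $T$, subject to two conditions.

**A4** For some $\alpha>0$, $b\le T^{-\alpha}$ and $N\le T^{1/\alpha}$.

**A5** $K$ is a continuous symmetric density supported in the unit ball, with $K(0)>0$. Also $h\to0$ and $Th^d/\log^2T\to\infty$.

### 3.1 The smoothed estimator

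**Theorem 1.** Let A1–A5 hold.

(i) If $\lambda\ne0$ and $\kappa<p_0$, then
$$\nu_T\asymp h^{-d}\sum_na_n^2+\sum_{n\ne j}a_na_j\,(h\vee|s_n-s_j|^H)^{\kappa-d}. \tag{3.1}$$
If also $b^H=o(h)$ and $\sum a_n^2=o(h^\kappa)$, then $h^{d-\kappa}\nu_T\to c_K(x)\in(0,\infty)$. The constant is $f_0(x)\int K^2$ when $\lambda<0$, and is given by (3.9) when $\lambda>0$.

(ii) If $\lambda>0$, then $\nu_T\le Ch^{-d}\sum a_n^2+C_ph^{p-d}$ for every $p\in(0,\kappa)$, even when $\kappa=p_0$. If $\lambda=0$, then $\nu_T\ge c_p(h\vee b^H)^{p-d}$ for every $p\in(0,d)$.

(iii) If $Th^{2d}\nu_T/\log^2T\to\infty$, then
$$\widetilde m(s_0,x)-m(s_0,x)=h^2\{\mu+o_P(1)\}+B_T+\Big(\frac{\nu_T}{T}\Big)^{1/2}\frac{\Sigma^{1/2}}{f_0(x)}\{\xi_T+o_P(1)\}. \tag{3.2}$$
Here $\mu=\frac12\int D^2F(x)[y,y]K(y)\,dy$ and $B_T=\sum a_nm(s_n,x)-m(s_0,x)$, and $\xi_T$ has mean zero and covariance $I_d$. If $\lambda\neq0$, then $\xi_T\to N(0,I_d)$ in distribution and $\sum_tw_t^2/(T\nu_T)\to1$ in probability.

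**Corollary.** Let A1–A5 hold with $0<\kappa<\min(p_0,2)$. Suppose that $h\asymp T^{-1/(4+d-\kappa)}$, $b^H=O(h)$, $\sum a_n^2=O(h^\kappa)$ and $B_T=O(h^2)$. Then
$$T^{2/(4+d-\kappa)}\{\widetilde m(s_0,x)-m(s_0,x)\}$$
is bounded in probability, and all its limit laws are nondegenerate normal.

Indeed, (3.1) gives $\nu_T\asymp h^{\kappa-d}$, so $Th^{2d}\nu_T\asymp h^{2\kappa-4}$ and (3.2) applies.

**Remark 1.** (i) Take $H=1$, $b\asymp h$, and symmetric kernel weights on a regular grid through $s_0$. The conditions on the weights in the Corollary then hold once $Nb^2\ge h^{-\kappa}$. The restriction $\kappa<2$ is automatic for $d\le2$.

(ii) For $H=1$, (3.1) gives $\nu_T\ge c(h\vee b)^{\kappa-d}$ for all weights. With squared bias of order $h^4+b^4$, no other choice of bandwidths or weights improves the order of the approximate mean squared error. For $\lambda<0$ the best order is therefore that of a single location. When $H<1$ and $b^H\gg h$, the roughness of the noise can also reduce the variance, and (3.1) covers this.

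(iii) Under the conditions for normality, $\nu_T$ and $f_0(x)$ are estimated by the averages of $w_t^2$ and $w_t$. Given a consistent estimate of $\Sigma$, standard errors therefore need no knowledge of $\lambda$, $\kappa$ or the spatial covariance.

(iv) The results concern the two-step estimator. We make no minimax claim.

### 3.2 The nugget effect created by the dynamics

For $s\ne s'$ put
$$\delta=|s-s'|^H,\qquad\beta=(|s-s_0|\vee|s'-s_0|)^H,\qquad D=Y_t(s')-Y_t(s),$$
$$\mathcal C_h(s,s')=E[K_h\{Y_t(s)-x\}K_h\{Y_t(s')-x\}].$$

**Theorem 2.** Let A1–A3 hold, and let $K$ be as in A5.

(i) Let $\beta\to0$. If $\lambda<0$, then $D=O_P(\delta)$ and $E|D|^2\to0$. If $\lambda>0$, then $(Y_t(s),D)$ converges in distribution to a pair $(Y_*,D_*)$ whose law depends only on $F$ and $\Sigma$. Moreover $\Pr(D_*=0)=0$ and $E|D|^2\to E|D_*|^2>0$. If $0<\kappa<p_0$, then for some $c_*\in(0,\infty)$,
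$$\Pr(|D_*|\le r)\sim c_*r^\kappa\qquad(r\to0).$$

(ii) Let $h\to0$ with $\beta\le h^{\alpha}$ for a fixed $\alpha>0$, and put $\ell=h\vee\delta$. The following hold uniformly in $s,s'$.

- If $\lambda\ne0$ and $\kappa<p_0$, then $\mathcal C_h\asymp\ell^{\kappa-d}$. If also $\delta/h\to0$, then $h^{d-\kappa}\mathcal C_h\to c_K(x)$.
- If $\lambda>0$, then $\mathcal C_h\le C_p\ell^{p-d}$ for each $p\in(0,\kappa)$.
- If $\lambda=0$, then $\mathcal C_h\ge c_p\ell^{p-d}$ for each $p>0$.

**Remark 2.** A nugget effect is usually attributed to measurement error or microscale variation. For $\lambda>0$ one appears without either, and its size does not depend on the spatial covariance of the noise. When $0<\kappa<p_0$, the number $\kappa$ is its correlation dimension. Since $\kappa<d$, the limiting pair has no bounded density near the diagonal. The two cases of Lu *et al.* (2008) give $\mathcal C_h\asymp1$ and $\mathcal C_h\asymp h^{-d}$, and are the formal endpoints $\kappa=d$ and $\kappa=0$.

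### 3.3 Examples

**Proposition.** (i) Let $d=1$ and let A1 and A2 hold. Suppose that $\partial_xm(s,x)$ is positive for $x<x_s$ and negative for $x>x_s$, with $x_s$ bounded, and that
$$|\partial_xm(s,x)|\ge c\min(1,|x-x_s|)e^{-C|x|}.$$
Then A3 holds with $p_0=1$. In particular $\kappa<p_0$.

(ii) Every $\kappa\in(0,1)$ occurs among these unimodal models.

(iii) In every dimension, each sufficiently small $\kappa>0$ occurs in a model satisfying A1–A3 and $\kappa<p_0$.

### 3.4 Proofs

Constants do not depend on $s,s',h,T$, and $\beta$ is taken small enough. Put
$$U_t=m\{s,X_t(s)\},\qquad Z_t=m\{s',X_t(s')\}-U_t .$$
This is a Markov chain on $\{|u|\le M,\ |z|\le2M\}$, with transition operator $P$ and stationary law $\pi$. Write $\varepsilon=\varepsilon_t(s)$, $\eta=\varepsilon_t(s')-\varepsilon$ and $\varepsilon^0=\varepsilon_t(s_0)$. By A1,
$$\eta=\Gamma\varepsilon+\eta^\perp,\qquad\|\Gamma\|\le C\delta,\qquad c\delta^2I_d\le\mathrm{Var}(\eta^\perp)\le C\delta^2I_d,$$
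with $\eta^\perp$ independent of $\varepsilon$. One step from $(u,z)$ leads to
$$U'=m(s,u+\varepsilon),\qquad Z'=m(s',u+z+\varepsilon+\eta)-U'.$$
Let $P_*$ be the operator obtained by setting $s=s'=s_0$. Let $P_0$ be the operator of the linearised step
$$U^0=F(u+\varepsilon^0),\qquad Z^0=DF(u+\varepsilon^0)z .$$

The variable $\zeta=1+|\eta|/\delta+|\varepsilon-\varepsilon^0|/\beta$ has bounded moments of all orders, and A2 gives
$$|U'-U^0|\le C\beta\zeta,\qquad|Z'-Z^0|\le C\zeta(|z|^2+\beta|z|+\delta). \tag{3.3}$$
Also $|z|\,|G_s(u+\varepsilon,|z|,z/|z|)|\le C\zeta(|Z'|\vee\delta)$. Hence A3(ii) and Hölder's inequality give
$$E(|Z'|\vee\delta)^{-p}+E|Z^0|^{-p}\le C|z|^{-p}\qquad(0<p<p_0). \tag{3.4}$$

We use the following consequence of the inverse function theorem.

**(R)** Suppose that a family of maps is compact in the local $C^1$ topology and that each member has a regular zero. Then any map close enough to a member, in $C^1$ on a fixed large ball, sends Lebesgue measure on that ball to a measure with density at least $c$ on a fixed ball about the origin.

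**Lemma 1.** For each $p<p_0$ there is a Hölder continuous function $g_p\ge1$ such that $W_p(u,z)=g_p(u,z/|z|)|z|^{-p}$ satisfies $P_0W_p=e^{\Lambda(p)}W_p$. The function $\Lambda$ is strictly convex, with $\Lambda(0)=0$ and $\Lambda(p)\ge-p\lambda$. If $\lambda\ne0$, then $\Lambda(p)<0$ for small $p$ of the same sign as $\lambda$. If $p_0=d$, then $\Lambda(p)\to\infty$ as $p\uparrow d$.

*Proof.* Let $\varphi$ be the $N(0,\Sigma)$ density and $G^0(x,v)=DF(x)v$. For continuous $\phi$ on $\{|u|\le M\}\times\mathbb S^{d-1}$ define
$$\mathcal L_p\phi(u,v)=\int\Psi\{F(x),G^0(x,v)\}\varphi(x-u)\,dx,\qquad\Psi(u,w)=|w|^{-p}\phi(u,w/|w|).$$
By A3(ii), $\mathcal L_p\phi$ is continuous. Differentiating $\varphi$ shows that it is Lipschitz in $u$, with constant $C\|\phi\|_\infty$.

Now let $d\ge2$, and let $\phi$ have supremum and Lipschitz constant in $u$ at most one. We claim that $\mathcal L_p\phi$ is uniformly Hölder in $v$. By approximation we may take $\phi$ smooth. Insert a smooth cutoff that vanishes where $|G^0|$ or $|\det D_xG^0|$ is below $\tau$, and equals one where both exceed $2\tau$. By A3 this changes the integral by $O(\tau^c)$. For a tangent direction $\dot v$, put $y=(D_xG^0)^{-1}DF\,\dot v$. Then
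$$\partial_{\dot v}\{\Psi(F,G^0)\}=y^\top\nabla_x\{\Psi(F,G^0)\}-(\nabla_u\Psi)^\top DF\,y .$$
Integration by parts bounds the $v$-derivative of the truncated integral by $O(\tau^{-C})$. The modulus of continuity in $v$ is therefore $O(\tau^c+\tau^{-C}|v-v'|)$ for every small $\tau$, which proves the claim.

So in every dimension $\mathcal L_p^2$ maps the unit ball into a Hölder ball, and is compact. The argument also applies to complex $p$ with real part below $p_0$.

For real $p$ we have $\mathcal L_p1\ge c$, so the spectral radius $\varrho$ is positive. The Krein–Rutman theorem gives a nonzero $\phi\ge0$ with $\mathcal L_p^2\phi=\varrho^2\phi$. Then $g_p=\phi+\varrho^{-1}\mathcal L_p\phi$ is a Hölder eigenfunction of $\mathcal L_p$. Whether $g_p(u,v)>0$ does not depend on $u$, since $\varphi>0$. By (R), $G^0$ points into any open set of directions with positive probability. Hence $g_p>0$, and we rescale so that $g_p\ge1$. It follows that $E|J_nv|^{-p}\asymp\varrho^n$.

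Hölder's inequality gives convexity. For $p\ne q$, the Cauchy–Schwarz inequality for $P_0\sqrt{W_pW_q}$ is strict, because $|Z^0|$ takes arbitrarily small values. By compactness it is uniformly strict, which gives strict convexity.

By (R), the new direction and the next Gaussian state have a joint density bounded below on $\mathbb S^{d-1}$ times the unit ball. The chain $(U^0,Z^0/|Z^0|)$ therefore satisfies Doeblin's condition in two steps. Consequently $n^{-1}\log|J_nv|$ converges almost surely to the same constant for every $v$, and this constant is $\lambda$. Moreover $E\log|J_nv|=n\lambda+O(1)$ uniformly in the initial state. Jensen's inequality gives $\Lambda(p)\ge-p\lambda$. If $\lambda\ne0$, fix a large $n$ and expand in $p$. This gives $\sup E|J_nv|^{-p}<1$ for small $p$ of the sign of $\lambda$. Finally, (R) gives $\mathcal L_p1\ge c/(d-p)$ for $0<p<p_0$. ∎

Put $\overline W_p=W_p\wedge\delta^{-p}$ for $p>0$, and $\overline W_p=W_p$ for $p<0$. Let $\omega=|z|+\delta/|z|+\beta$.

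**Lemma 2.** (a) For each nonzero $p<p_0$ there is $\theta\in(0,1)$ such that, for $|z|\ge\delta$,
$$E|\overline W_p(U',Z')-W_p(U^0,Z^0)|\le C\omega^\theta|z|^{-p}.$$

(b) There is $L$ such that $\Pr(|Z'|\le\tau|z|)\ge c\tau^d$ for $|z|\ge L\delta$ and $0<\tau\le1$.

(c) For each $R$ there is $c_R>0$ such that $\Pr(|Z'|\ge R\delta)\ge c_R$ for $|z|\le R\delta$.

(d) For each $z_1>0$, the laws $P^2((u,z),\cdot)$ with $|z|\ge z_1$ dominate a common measure of mass at least $c(z_1)>0$. The same holds for $P_*$, and for $|z|\le R\delta$ with mass at least $c(R)>0$.

*Proof.* (a) After multiplication by $|z|^p$, both variables are bounded in $L^{1+c}$, by (3.3) and (3.4). So we may assume that $\omega$ is small. The event $\{\zeta\le\omega^{-1/4},\ |Z^0|\ge\omega^{1/4}|z|\}$ has probability $1-O(\omega^c)$, and Hölder's inequality deals with its complement. On this event,
$$|Z'-Z^0|\le C\omega^{1/2}|Z^0|,\qquad|U'-U^0|\le C\omega^{3/4},\qquad|Z'|\ge\omega^{-3/4}\delta/2 .$$
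The truncation is thus inactive, and the difference is at most $C\omega^c|Z^0|^{-p}$.

(b) Condition on $\eta^\perp$, with $|\eta^\perp|\le\delta$. As a function of $u+\varepsilon$, the vector $Z'/|z|$ is within $C(1/L+\beta)$ of $G_{s_0}(\cdot,|z|,z/|z|)$ in $C^1$ on bounded sets. Apply (R).

(c) Choose a unit vector $w$ and a ball on which $|DF\,w|\ge c$. Require that $u+\varepsilon$ lies in this ball and that $|\eta^\perp-R'\delta w|\le\delta$. This has probability bounded below for fixed $R'$. On this event $|Z'|\ge\{cR'-C(R+1)-o(1)\}\delta$ as $\beta\to0$. Take $R'$ large.

(d) Start from $(U_t,Z_t)=(u,z)$ with $|z|\ge z_1$. Condition on two successive values of $\eta^\perp$, each of norm at most $\delta$. As a function of two successive values of $\varepsilon$, the pair $(Y_{t+1}(s),Y_{t+1}(s')-Y_{t+1}(s))$ is locally $C^1$-close to
$$(e,e')\mapsto\big(F(u+e)+e',\ F(u+e+z)-F(u+e)\big).$$
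This map has a regular zero by A3(i). So (R) bounds the density of the pair from below near the origin, and $(U_{t+2},Z_{t+2})$ is a function of the pair. The same argument applies to $P_*$. If $|z|\le R\delta$, then $(u+\varepsilon,(z+\eta)/\delta)$ already has a density bounded below on the unit ball, and it determines the next state. ∎

**Lemma 3.** (a) If $0<p<\kappa$, there are $z_0>0$ and a function $V\asymp(|z|\vee\delta)^{-p}$ with $V\le\delta^{-p}$ and
$$PV\le(1-c)V+C\,1(|z|>z_0).$$
Hence $\int(|z|\vee\delta)^{-p}d\pi\le C$.

(b) If $\lambda<0$, then $\int|z|^qd\pi\le C\delta^q$ for some $q>0$.

(c) If $\lambda\ne0$, the series $(Y_t(s),Y_t(s'))$ is absolutely regular, with coefficients at most $Ce^{-ck}$ at lag $k$, uniformly in $s,s'$.

*Proof.* (a) Take $V=W_p\wedge(L\delta)^{-p}$, with $L$ large and $z_0$ small. Where $V<(L\delta)^{-p}$ we have $|z|>L\delta$. If also $|z|\le z_0$, then Lemma 2(a) and $\Lambda(p)<0$ give the contraction. Where $V=(L\delta)^{-p}$, Lemma 2(c) shows that $V$ is halved with probability bounded below, and it cannot increase. For $|z|>z_0$ use (3.4).

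(b) Choose $q>0$ with $\Lambda(-q)<0$, and take $V=W_{-q}\wedge c_0$ with $c_0$ small. Then $V\asymp|z|^q$. For $|z|\le L\delta$ we have $PV\le C\delta^q$. For $|z|>L\delta$, Lemma 2(a) gives a contraction where $V<c_0$, and Lemma 2(b) gives one where $V=c_0$. Hence $PV\le(1-c)V+C\delta^q$.

(c) We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose that $QV\le\gamma V+B$ with $\gamma<1$. Suppose also that the laws $Q(y,\cdot)$ dominate a common measure of mass $c$ on $\{V\le R\}$, where $R>2B/(1-\gamma)$. Then
$$\|Q^k(y,\cdot)-\pi\|_{TV}\le C\varrho^k\{1+V(y)\},$$
where $C$ and $\varrho<1$ depend only on $\gamma,B,c,R$. Apply this to $Q=P^2$ with Lemma 2(d). Use $V$ from (a) if $\lambda>0$, and $V/\delta^q$ from (b) if $\lambda<0$. Then integrate over $y$ with respect to $\pi$. ∎

Write $\Pi(r)=\pi(|z|\le r)$. The next lemma is the central estimate.

**Lemma 4.** (a) If $0<\kappa<p_0$, there are $L,\theta>0$ such that $\Pi(r)\asymp r^\kappa$ whenever $L\delta\le r\le1/2$ and $\beta^\theta\log(1/r)\le1/L$.

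(b) If $\lambda=0$ and $p>0$, there is $L$ such that $\Pi(r)\ge cr^p$ for $L\delta\le r\le1/2$.

*Proof.* By monotonicity it suffices to consider small $r$.

*Upper bound in (a).* Take $\theta<\kappa$ for which Lemma 2(a) holds with $p=\kappa$. Take $V$ from Lemma 3(a) with $p=\kappa-\theta$. Put
$$\phi=\min(W_\kappa,r^{-\theta}V),$$
and note that $\phi\le\overline W_\kappa$. The set where $\phi=r^{-\theta}V$ contains $\{|z|\le c_1r\}$ and is contained in $\{|z|\le C_1r\}$. On this set,
$$P\phi\le(1-c)\phi\le\phi-c'r^{-\kappa}.$$
Off this set, $\Lambda(\kappa)=0$ and Lemma 2(a) give $P\phi\le\phi+C\omega^\theta|z|^{-\kappa}$. Now use $\int(P\phi-\phi)d\pi=0$ and rename $c_1r$ as $r$. We obtain
$$r^{-\kappa}\Pi(r)\le C\int_{|z|>r}\omega^\theta|z|^{-\kappa}d\pi .$$

The integral of $|z|^{\theta-\kappa}$ over $|z|>r$ is bounded, by Lemma 3(a). With $S(r)=\sup_{r'\ge r}r'^{-\kappa}\Pi(r')<\infty$, summation over dyadic shells gives
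$$\int_{|z|>r}\{(\delta/|z|)^\theta+\beta^\theta\}|z|^{-\kappa}d\pi\le CS(r)\{(\delta/r)^\theta+\beta^\theta\log(1/r)\}. \tag{3.5}$$
Every radius between $r$ and $1/2$ also satisfies the conditions of (a). Taking a supremum over radii, we get $S(r)\le C+S(r)/2$ for large $L$. Hence $S(r)\le C$.

*A truncation inequality.* Let $0<p<q<p_0$ and $0\le\psi\le\overline W_p$, and put $\psi_r=\psi\wedge r^{-p}$. By (3.4),
$$P(\psi-\psi_r)\le r^{q-p}P(\overline W_p^{\,q/p})\le Cr^{-p}(r/|z|)^q .$$
On $|z|\le r$ we have $P\psi_r-\psi_r\ge-r^{-p}$. Since $\int(P\psi_r-\psi_r)d\pi=0$, it follows that
$$\int_{|z|>r}(P\psi-\psi)d\pi\le Cr^{-p}\int\min\{1,(r/|z|)^q\}d\pi . \tag{3.6}$$

*Lower bound in (a).* By Lemma 3(a), there is $z_1>0$ with $\pi(|z|\ge z_1)\ge1/2$. Put $\psi=(\overline W_\kappa-BV)_+$. For large $B$, this vanishes when $|z|\ge z_0\wedge z_1$. Where $\psi>0$ and $|z|>r$, the gain $cBV$ from Lemma 3(a) exceeds the error $C|z|^{\theta-\kappa}$ from Lemma 2(a). Also $\psi\ge1$ on a fixed neighbourhood of $z=0$. By Lemma 2(b), that neighbourhood is reached from $|z|\ge z_1$ with probability bounded below. Thus, for $|z|>r$,
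$$P\psi-\psi\ge c\,1(|z|\ge z_1)-C\{(\delta/|z|)^\theta+\beta^\theta\}|z|^{-\kappa}.$$
By (3.5) and the upper bound, the left side of (3.6) is at least $c/4$ for large $L$. Take $p=\kappa$ and $q\in(\kappa,p_0)$ in (3.6). The region $|z|>Rr$ contributes at most $CR^{\kappa-q}$ to its right side, again by the upper bound. Hence $\Pi(Rr)\ge c'r^\kappa$ for a large fixed $R$. Rescale $r$ and enlarge $L$.

*Part (b).* Let $q=p_0/2$ and $0<p<q/4$. By Lemma 1, $\Lambda(p)>0$. Put $\psi=(\overline W_p-B)_+$ with $B$ large. Then $P\psi\ge\psi+c$ for $|z|>L\delta$. This follows from Lemma 2(a) where $\psi>0$, and from Lemma 2(b) where $\psi=0$. So (3.6) gives $\int\min\{1,(r/|z|)^q\}d\pi\ge cr^p$. With $r_1=r^{1-2p/q}$, it follows that $\Pi(r_1)\ge cr^p-r^{2p}$. Stationarity and Lemma 2(b) give
$$\Pi(r)\ge c(r/r_1)^d\{\Pi(r_1)-\Pi(r)\}.$$
Hence $\Pi(r)\ge cr^{p(1+2d/q)}$, and $p$ is arbitrarily small. ∎

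**Lemma 5.** (a) If $\lambda>0$, then as $\beta\to0$, $\pi$ converges weakly to the unique $P_*$-invariant law $\pi_*$ carried by $\{z\ne0\}$.

(b) Suppose that $0<\kappa<p_0$, and let $h\to0$, $\delta/h\to0$ and $\beta\le h^\alpha$. Let $\mathcal M_h$ be $h^{-\kappa}$ times the law of $(U_t,Z_t/h)$. Then $\mathcal M_h$ converges vaguely to
$$\mathcal M=\mu_0(du,dv)\,\rho^{\kappa-1}d\rho\qquad(z=\rho v), \tag{3.7}$$
where the finite nonzero measure $\mu_0$ depends only on $F$ and $\Sigma$.

*Proof.* (a) For continuous $\psi$, $P\psi\to P_*\psi$ uniformly. So limit points of $\pi$ are $P_*$-invariant, and by Lemma 3(a) they do not charge $z=0$. If two such laws differed, the positive and negative parts of their difference would be mutually singular invariant measures on $\{z\neq0\}$. This contradicts Lemma 2(d).

(b) By Lemma 4, subsequential limits $\mathcal M$ exist and satisfy $\mathcal M(|z|\le r)\asymp r^\kappa$. Fix $q\in(\kappa,p_0)$. The convergence extends to continuous functions bounded by $C\min(1,|z|^{-q})$.

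Let $\psi$ be Lipschitz with compact support. By (3.3), the rescaled version of $P\psi$ converges locally uniformly to $P_0\psi$. By (3.4), both are bounded by $C\min(1,|z|^{-q})$. Hence $\mathcal M$ is $P_0$-invariant.

*The form of the limit.* Use the coordinates $(u,v,y)$ with $y=\log|z|$. The measure $\widetilde{\mathcal M}=W_\kappa\mathcal M$ is invariant for the Markov operator $Q\psi=W_\kappa^{-1}P_0(W_\kappa\psi)$. It gives bounded mass to unit intervals of $y$. For $\phi=\phi(u,v)$ and real $\tau$,
$$Q(\phi e^{i\tau y})=e^{i\tau y}Q_\tau\phi,\qquad Q_\tau\phi=g_\kappa^{-1}\mathcal L_{\kappa-i\tau}(g_\kappa\phi).$$
The operator $Q_\tau$ is smooth in $\tau$ and has compact square.

Suppose that $Q_\tau\phi=\phi\ne0$ with $\tau\ne0$. At a point $(u,v)$ where $|\phi|$ is maximal, the function
$$x\mapsto\phi\{F(x),G^0/|G^0|\}\,|G^0|^{i\tau}$$
must be a nonzero constant on $\{G^0(\cdot,v)\ne0\}$. Approach a regular zero along a curve on which $G^0$ has a fixed direction. The first factor converges and the second does not, which is a contradiction. By the Fredholm alternative, $I-Q_\tau$ is invertible for $\tau\ne0$.

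Let $k(y)=\int e^{i\tau y}\hat k(\tau)d\tau$ with $\hat k\in C_c^\infty(\mathbb R\setminus\{0\})$, and let $\phi$ be continuous. The function
$$\psi=\int e^{i\tau y}\hat k(\tau)(I-Q_\tau)^{-1}\phi\,d\tau$$
decays rapidly in $y$ and satisfies $\psi-Q\psi=\phi k$. Therefore $\widetilde{\mathcal M}(\phi k)=0$. So the Fourier transform of the $y$-marginal of $\phi\widetilde{\mathcal M}$ is supported at the origin. That marginal has a polynomial density, which is constant because unit intervals have bounded mass.

Thus $\widetilde{\mathcal M}$ is the product of $dy$ and a $Q_0$-invariant measure. The kernel $Q_0$ dominates a multiple of $\mathcal L_0$, so it satisfies Doeblin's condition. This proves (3.7), with $\mu_0$ determined up to a constant factor.

*The constant.* Put $\phi_h=W_\kappa\wedge h^{-\kappa}$. Stationarity gives
$$\mathcal M_h(\phi_1-P_0\phi_1)=\int(P-P_0)\phi_h\,d\pi . \tag{3.8}$$
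The function $\phi_1-P_0\phi_1$ is continuous, nonnegative and at most $C\min(1,|z|^{-q})$. It is strictly positive for large $|z|$. So the left side converges to $\mathcal M(\phi_1-P_0\phi_1)$, and this number determines the constant factor.

Split the right side at $|z|=\tau h$ and $|z|=\tau$, for a small fixed $\tau$ with $\pi_*(|z|=\tau)=0$.

- The inner part is $O(\tau^\kappa)$, by Lemma 4.
- The middle part is $O(\tau^\theta)+o(1)$, by Lemmas 2(a) and 4.
- On $|z|\ge\tau$, uniform integrability from (3.4) shows that the integrand converges uniformly to the continuous function $P_*W_\kappa-W_\kappa$. The outer part therefore tends to the integral of that function over $|z|>\tau$ under $\pi_*$.

Letting $\tau\to0$, we see that the limit of (3.8) depends only on $F$ and $\Sigma$, and not on the subsequence. ∎

**Proof of Theorem 2.** We have $Y_t(s)=U_t+\varepsilon$ and $D=Z_t+\eta$, with $(\varepsilon,\eta)$ independent of the bounded pair $(U_t,Z_t)$. So (i), except for its last statement, follows from Lemmas 3(b) and 5(a). For the last statement, combine the two parts of Lemma 5, choosing for each $h$ a pair $s,s'$ sufficiently close to $s_0$. This shows that the rescalings of $\pi_*$ also converge to $\mathcal M$.

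For (ii), let $\varphi_s$ be the density of $\varepsilon$. Then
$$h^d\mathcal C_h=\int K(y)\,E\Big[\varphi_s(e_y)\,K\Big(y+\frac{Z_t+\Gamma e_y+\eta^\perp}{h}\Big)\Big]dy,\qquad e_y=x+hy-U_t .$$
Here $e_y$ is bounded, so $\varphi_s(e_y)\asymp1$ and $|\Gamma e_y|\le C\delta$.

Given $(U_t,Z_t)$, the expectation over $\eta^\perp$ is at most $C(h/\ell)^d\exp(-c|Z_t|^2/\ell^2)$. Choose $c_0$ so that $K\ge c$ on the ball of radius $3c_0$. For fixed $L$, the same expectation is at least $c(h/\ell)^d$ when $|y|\le c_0$ and $|Z_t|\le L\delta\vee c_0h$. Both bounds follow from Gaussian tails when $\delta/h$ is small, and from the Gaussian density otherwise. Therefore
$$c\,\ell^{-d}\,\Pi(L\delta\vee c_0h)\le\mathcal C_h\le C\ell^{-d}\int e^{-c|z|^2/\ell^2}d\pi .$$
Since $\beta\le h^\alpha$, Lemmas 3 and 4 give all the bounds in (ii).

Now let $\delta/h\to0$. If $\lambda<0$, then $Z_t/h\to0$ in probability, so $h^d\mathcal C_h\to f_0(x)\int K^2$. If $0<\kappa<p_0$, Lemma 5(b) and the Gaussian bound above give
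$$h^{d-\kappa}\mathcal C_h\to c_K(x)=\int\varphi(x-u)\int K(y)K(y+z)\,dy\;\mathcal M(du,dz). \tag{3.9}$$
The convergence holds along every admissible sequence of pairs, so it is uniform. ∎

**Proof of Theorem 1.** We have $\nu_T=\sum a_na_j\mathcal C_h(s_n,s_j)$ and $\mathcal C_h(s_n,s_n)\asymp h^{-d}$. By A4 and A5, $b^H$ is bounded by a positive power of $h$. So (i) and (ii) follow from Theorem 2(ii).

For (iii), consider only locations with $a_n>0$. Put $K_{tn}=K_h\{X_t(s_n)-x\}$ and $r_{tn}=(1,\{X_t(s_n)-x\}^\top/h)^\top$, and let
$$S_n=\frac1T\sum_tK_{tn}r_{tn}r_{tn}^\top,\qquad R_n=\frac1T\sum_tK_{tn}r_{tn}\varepsilon_t(s_n)^\top,\qquad\gamma_T=\Big(\frac{\log T}{Th^d}\Big)^{1/2}.$$
The transition operator $Q$ at a single location has a bounded density and satisfies Doeblin's condition, uniformly in the location. The stationary density is positive and jointly continuous at $(s_0,x)$. Hence $ES_n\to f_0(x)\,\mathrm{diag}(1,\int yy^\top K)$ uniformly in $n$.

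Let $\psi\{X_t(s_n)\}$ be an entry of $K_{tn}r_{tn}r_{tn}^\top$. The function $g=\sum_{k\ge0}Q^k(\psi-E\psi)$ satisfies $\|g-\psi\|_\infty\le C$. So the centred sum of $\psi$ is, up to $O(1)$, a martingale with increments $g(X_t)-Qg(X_{t-1})$. These increments and their conditional variances are $O(h^{-d})$. Freedman's (1975) inequality and A4 give $\max_n\|S_n-ES_n\|=O_P(\gamma_T)$.

Each entry of $R_n$ is a martingale with conditionally Gaussian increments, whose total conditional variance is at most $C\|S_n\|/(Th^d)$. The exponential martingale inequality gives $\max_n\|R_n\|=O_P(\gamma_T)$.

Let $\mathbf e$ be the first coordinate vector. Taylor's formula now yields, uniformly in $n$,
$$\widehat m(s_n,x)-m(s_n,x)=h^2\{\mu+o_P(1)\}+R_n^\top(ES_n)^{-1}\mathbf e+O_P(\gamma_T^2).$$
The condition in (iii) says exactly that $\gamma_T^2=o\{(\nu_T/T)^{1/2}\}$.

On $\{K_{tn}>0\}$ we have $r_{tn}^\top(ES_n)^{-1}\mathbf e=1/f_0(x)+o(1)$, with a nonrandom uniform bound on the error. The weights and $K$ are nonnegative, and $\varepsilon_t(s_n)\to\varepsilon_t(s_0)$ uniformly in mean square. So the weighted average of the middle terms differs from $\{Tf_0(x)\}^{-1}\sum_tw_t\varepsilon_t(s_0)$ by a martingale whose increments have conditional $L^2$ norm $o(1)w_t/T$. Its variance is $o(\nu_T/T)$. This proves (3.2), with
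$$\xi_T=(T\nu_T)^{-1/2}\sum_tw_t\Sigma^{-1/2}\varepsilon_t(s_0).$$

Let $\lambda\ne0$. The product $K_{tn}K_{tj}$ is at most $Ch^{-2d}$ and has mean $\mathcal C_h(s_n,s_j)$. Bound its autocovariances by its second moment at lags up to $C\log T$, and by Lemma 3(c) at larger lags. This gives
$$\mathrm{Var}\Big(\frac1T\sum_tK_{tn}K_{tj}\Big)\le C\,\frac{\log T}{Th^{2d}}\,\mathcal C_h(s_n,s_j)+O(T^{-1}).$$
Note that $\nu_T\ge(Ew_t)^2\ge c$. By the inequalities of Minkowski and Jensen, the standard deviation of $T^{-1}\sum w_t^2$ is at most
$$C\{\nu_T\log T/(Th^{2d})\}^{1/2}+O(T^{-1/2})=o(\nu_T).$$
So the conditional variance of $\xi_T$ tends to $I_d$ in probability. Its increments are conditionally Gaussian with variances at most $C/(Th^{2d}\nu_T)\to0$, which gives the Lindeberg condition. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) completes the proof. ∎

**Proof of the Proposition.** (i) Translate so that $x_s=0$, and write $m'=\partial_xm(s,\cdot)$. Take $v=1$; the case $v=-1$ follows by a shift and a change of sign. For $\rho>0$ and $x\in[-\rho,0]$,
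$$\partial_xG_s=\{m'(x+\rho)-m'(x)\}/\rho\le-c .$$
Outside this interval the integrand defining $G_s$ has constant sign. So $G_s$ has a single zero $x_*$, which is regular, and
$$|G_s|\ge c\min(1,|x-x_*|)e^{-C|x|}.$$
For $\rho=0$ the same conclusions follow directly from the hypothesis. This gives A3 with $p_0=1$.

(ii) Fix $p\in(0,1)$ and let $m(s,\cdot)=F$ for all $s$. Take a smooth even $F$ with $F(0)=1$ and the following slope:

- $x/\tau\le-F'(x)\le3/2$ on $[0,\tau]$;
- $F'=-3/2$ on $[\tau,5/4]$;
- beyond $5/4$, a fixed negative slope with an exponential tail and total drop at most $1/8$.

Then $|F|\le1$. For noise variance $\sigma^2$ and $|u|\le1$,
$$E|F'(u+\varepsilon)|^{-p}\le(2/3)^p+C\tau/\sigma+CE\{e^{C|\varepsilon|};|\varepsilon|>1/4\}.$$
This is below one if we choose first $\sigma$ and then $\tau$ small. Hence $\Lambda(p)<0$.

For the map $aF$ with small $a>0$, we have $\Lambda(p)>0$. Moreover $\Lambda(p)$ is continuous in $a$. To see this, apply the operators $\mathcal L_p$ for nearby values of $a$ to one positive eigenfunction, and note that the images converge uniformly. So $\Lambda(p)=0$ for some $a$, and strict convexity gives $\kappa=p$.

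(iii) Let $m(s,x)=a\sum_{j=1}^{2d}k_j\sin(k_j^\top x)$, where the coordinates of the $k_j$ are algebraically independent over $\mathbb Q$. Then
$$G_s=a\sum_jk_j\gamma_j\cos(k_j^\top x+\rho k_j^\top v/2),\qquad\gamma_j=2\sin(\rho k_j^\top v/2)/\rho,$$
with $\gamma_j=k_j^\top v$ at $\rho=0$.

At most $d$ of the $\gamma_j$ vanish. For $\rho=0$ this holds because any $d$ of the $k_j$ are linearly independent. For $\rho>0$, $d+1$ vanishing terms would give a nontrivial integer relation among the $d\times d$ minors of those vectors, which is impossible.

If each phase equals $\pm\pi/2$, with suitable signs, then $G_s=0$ and its Jacobian $a\sum|\gamma_j|k_jk_j^\top$ is nonsingular. By Kronecker's theorem, translates of $G_s$ approximate this configuration in $C^1$. This proves A3(i), and it does so for any shifts of the phases.

The translates of $G_s$ and of $\det D_xG_s$, together with their limits, thus form compact families of nonzero trigonometric sums. Their frequencies lie in a fixed finite set, so their order of vanishing is bounded by some $n_0$ that does not depend on $a$. Near each point, some directional derivative of order at most $n_0$ is then bounded away from zero. Hence the sets where their moduli are below $\tau$ have measure $O(\tau^{1/n_0})$ in every unit cube. This gives A3(ii) and A3(iii), with $p_0=1/n_0$.

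For $0<p<p_0$ we have $\mathcal L_p1\asymp a^{-p}$. So $\Lambda(p)$ changes sign as $a$ increases, and the continuity argument in (ii) applies. ∎
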